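\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\Cos}{\mathrm{Cos}}
\newcommand{\binsketch}{\mathrm{BinSketch}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Analysis of BinSketch by Counting Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$\binsketch$, due to Pratap, Bera and Revanuru, compresses binary vectors
with at most $\psi$ ones to $N=\psi\sqrt{(\psi/2)\ln(2/\rho)}$ bits. Their
main theorem says that an inner product can be recovered from two sketches
with error $O(\sqrt{\psi\ln(6/\rho)})$, with probability at least $1-\rho$.
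We give a short, self-contained proof for the same sketch, length and
estimator. For every hash function, the error is controlled by a single
number, the count of hash collisions, and one use of Markov's inequality
bounds that number. No martingale inequality is needed, and the expected
weight of a sketch is never computed. The proof also recovers the explicit
constant of the original analysis and improves its dependence on $\rho$.
\end{abstract}

\section{Introduction}
Documents, shopping baskets and neighbourhoods in a graph are often stored as
binary vectors with very many coordinates and few ones. Searching or
clustering such data requires many comparisons between vectors. It therefore
pays to replace each vector by a short sketch from which similarities can
still be estimated.

$\binsketch$~\cite{PBR} is among the simplest such sketches: it hashes the
coordinates into $N$ bins and records which bins receive a one. Its analysis
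is much longer than its description. In this note we show that an analysis of
matching simplicity exists.

\subsection{Our Contribution}
We give a new proof of the main result of~\cite{PBR}. The sketch and the
estimator, Algorithm~\ref{alg:ip}, are recalled in
Section~\ref{sec:background}.

\begin{theorem}[Inner product estimation {\cite[Theorem~1]{PBR}}]
\label{thm:main}
Let $\psi\ge20$ and $0<\rho<1$, and let
$N\ge\psi\sqrt{\frac{\psi}{2}\ln\frac{2}{\rho}}$ be an integer. Let
$a,b\in\{0,1\}^d$ have at most $\psi$ ones each. With probability at least
$1-\rho$, the output $n_{a,b}$ of Algorithm~\ref{alg:ip} on their $N$-bit
sketches satisfies
\[
 |n_{a,b}-\IP(a,b)|=O\Big(\sqrt{\psi\ln\tfrac{6}{\rho}}\Big),
\]
where the implied constant is absolute.
\end{theorem}

The condition $\psi\ge20$ is the standing assumption
of~\cite[Section~III-A]{PBR}. We comment on smaller $\psi$ after the proof.

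The idea is as follows. The two vectors throw at most $2\psi$ balls into
$\Omega(\psi^{3/2})$ bins, so typically only $O(\sqrt\psi)$ balls land in a
bin that is already occupied. The logarithms in the estimator are there to
compensate for these collisions, and they too move the answer by only
$O(\sqrt\psi)$. Each effect already fits within the permitted error, so
\emph{we never have to show that they cancel}. Lemma~\ref{lem:det} bounds the
compensation and Lemma~\ref{lem:coll} bounds the collisions.

\subsection{Related work}
The proof in~\cite{PBR} computes the expectations of the two sketch weights
and of the inner product of the sketches. It shows by the Azuma--Hoeffding
inequality that all three are concentrated, and then carries the three
deviations through the logarithms of the estimator. We know of no other
published proof of Theorem~\ref{thm:main}. The follow-up work~\cite{VPB}
quotes the theorem and relies on the original argument.
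Table~\ref{tab:compare} compares that argument with ours.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{|l|c|c|}
\hline
 & Proof in~\cite{PBR} & This proof\\
\hline
Probability inequality quoted & Azuma--Hoeffding & Markov\\
Deviations bounded & three, two-sided & one, one-sided\\
Exact expectations & needed & not needed\\
Perturbation of logarithms & two stages & none\\
Lemmas / observations & 5 / 7 & 2 / 0\\
\hline
\end{tabular}
\end{table}

The closest precedent for our method is the analysis of the parity sketch BCS
by Kulkarni and Pratap~\cite[Lemma~14]{KP}. They already charge the error of
a sketch to collisions within the union of the two supports. Their bound on
the probability of more than $k$ corrupted bins is $(2\psi/\sqrt N)^k$, which
is informative only for $N>4\psi^2$. We use the same accounting, and bound
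the collisions by the textbook exponential-moment computation behind the
Chernoff bound~\cite{MU}, written out in full below. What we add is the
observation that this accounting, with a deterministic estimate of the
logarithm, suffices for Theorem~\ref{thm:main}.

\paragraph*{Connection with Bloom filters}
A $\binsketch$ is a Bloom filter with one hash function. Estimating the size
of a set from the logarithm of the fraction of empty bins is the linear
counting method of Whang, Vander-Zanden and Taylor~\cite{WVT}. Estimators of
this kind for unions and intersections appear in~\cite{BM,SB,PSN}, and the
inclusion--exclusion form~\eqref{eq:ie} below is familiar from that
literature. Related intersection estimators have been analysed through the
mean squared error~\cite{Besta} and through a Bernstein-type version of
McDiarmid's inequality~\cite{CUY}. It is also known that the plain dot
product of two Bloom filters can be used to estimate the
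intersection~\cite{Thomas}.

\subsection{Applicability of our results}
Our two lemmas hold for every $N>2\psi$. They show that with probability at
least $1-\rho$ the error is
\begin{equation}\label{eq:general}
 O\Big(\frac{\psi^2}{N-2\psi}+\min\big\{\ln\tfrac1\rho,\,\psi\big\}\Big).
\end{equation}
So the sketch length need not grow with the confidence. This is useful in
ranking and clustering, where many pairs are compared. For $\psi\ge20$ and
$N=\lceil\psi^{3/2}\rceil$, a union bound shows that with probability at
least $1-\rho$, all inner products among $M$ vectors are estimated within
$O(\sqrt\psi+\ln(M/\rho))$.

\section{Background}\label{sec:background}
We identify a binary vector with the set of positions of its ones.

\begin{center}
\begin{tabular}{|c|l|}
\hline
\multicolumn{2}{|c|}{\bf Notation}\\
\hline
$|v|$ & size of the set $v$\\
$\psi$ & upper bound on $|a|$ and $|b|$\\
$N$ & number of bins (sketch length)\\
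$n$ & $1-1/N$\\
$\IP(a,b)$ & $|a\cap b|$\\
$\Ham(a,b)$ & $|a\cup b|-|a\cap b|$\\
$\JS(a,b)$ & $|a\cap b|/|a\cup b|$\\
$\Cos(a,b)$ & $|a\cap b|/\sqrt{|a|\,|b|}$\\
\hline
\end{tabular}
\end{center}

\begin{definition}[$\binsketch$~\cite{PBR}]
Draw $\pi(1),\dots,\pi(d)$ independently and uniformly from $\{1,\dots,N\}$.
The sketch of $v\subseteq\{1,\dots,d\}$ is its image $v_s=\pi(v)$, stored as
an $N$-bit vector.
\end{definition}

\begin{algorithm}
\caption{The estimator of $\IP(a,b)$ from~\cite{PBR}}\label{alg:ip}
\begin{algorithmic}[1]
\Require $a_s,b_s\in\{0,1\}^N$
\State $n_a\gets\log_n(1-|a_s|/N)$
\State $n_b\gets\log_n(1-|b_s|/N)$
\State $n_{a,b}\gets n_a+n_b-
 \log_n\big(n^{n_a}+n^{n_b}+\frac{|a_s\cap b_s|}{N}-1\big)$
\State \Return $n_{a,b}$
\end{algorithmic}
\end{algorithm}

\section{Analysis of $\binsketch$}\label{sec:analysis}
Assume $N>2\psi$, and put
\[
 u=a\cup b,\qquad C=|u|-|u_s|,\qquad \mu=\frac{2\psi^2}{N-2\psi}.
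\]
We call $C$ the number of \emph{collisions}. For $v\subseteq u$ let
$n_v=\log_n(1-|v_s|/N)$. This is defined for every $\pi$, since
$|v_s|\le|u|\le2\psi<N$.

\subsection{Inner-product similarity}
Since $u_s=a_s\cup b_s$, the argument of the logarithm in line~3 equals
\[
 1-\frac{|a_s|+|b_s|-|a_s\cap b_s|}{N}=1-\frac{|u_s|}{N}.
\]
The estimate and its target therefore have the same form:
\begin{equation}\label{eq:ie}
\begin{aligned}
 n_{a,b}&=n_a+n_b-n_u,\\
 \IP(a,b)&=|a|+|b|-|u|.
\end{aligned}
\end{equation}
The first lemma compares them term by term. It involves no probability.

\begin{lemma}\label{lem:det}
For every $\pi$ and every $v\subseteq u$,
\[
 -C\le n_v-|v|\le\mu .
\]
\end{lemma}

\begin{proof}
Let $x=|v_s|$. Each element of $u\setminus v$ occupies at most one further
bin, so $|u_s|\le x+|u|-|v|$. Hence
\begin{equation}\label{eq:raw}
 |v|-C\le x\le|v| .
\end{equation}
It remains to show that $x\le n_v\le x+\mu$. Bernoulli's inequality gives
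$n^x\ge1-x/N=n^{n_v}$, so $x\le n_v$ because $n<1$. In the other direction,
$\ln(1/n)\ge1/N$ gives
\begin{align*}
 n_v&\le-N\ln\Big(1-\frac xN\Big)
   =x+\frac{x^2}{2N}+\frac{x^3}{3N^2}+\cdots\\
  &\le x+\frac{x^2}{2(N-x)}\le x+\mu,
\end{align*}
where we summed a geometric series and used $x\le2\psi$.
\end{proof}

The second lemma says that collisions are few.

\begin{lemma}\label{lem:coll}
With probability at least $1-\rho$,
\[
 C\le\Delta:=(e-1)\mu+\min\big\{\ln\tfrac1\rho,\,2\psi\big\}.
\]
\end{lemma}

\begin{proof}
Hash the elements of $u$ one at a time. Then $C$ counts those that land in an
occupied bin. Whatever happened earlier, the $i$-th element does so with
probability at most $(i-1)/N$, and doing so multiplies the current value of
$e^C$ by $e$. Thus
\[
 \E[e^C]\le\prod_{i=1}^{|u|}\Big(1+(e-1)\frac{i-1}{N}\Big)\le e^{(e-1)\mu},
\]
using $1+y\le e^y$ and $\sum_{i\le|u|}(i-1)/N\le2\psi^2/N\le\mu$. By Markov's
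inequality, $C$ exceeds $(e-1)\mu+\ln\frac1\rho$ with probability at most
$\rho$. Also, $C\le|u|\le2\psi$ always.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $\rho<1$ and $\psi\ge20$, we have $N\ge0.58\,\psi^{3/2}$ and
$2\psi\le0.45\,\psi^{3/2}$. So $N-2\psi\ge\psi^{3/2}/8$, the lemmas apply,
and $\mu\le16\sqrt\psi$. The minimum of two positive numbers is at most their
geometric mean, so
\[
 \Delta\le28\sqrt\psi+\sqrt{2\psi\ln\tfrac1\rho}
 =O\Big(\sqrt{\psi\ln\tfrac6\rho}\Big).
\]
By the two lemmas, with probability at least $1-\rho$ all three of
$n_a-|a|$, $n_b-|b|$ and $n_u-|u|$ lie in $[-\Delta,\mu]$. Since
$\mu\le\Delta$, equation~\eqref{eq:ie} then gives
\[
 |n_{a,b}-\IP(a,b)|\le2\Delta+\mu\le3\Delta. \qedhere
\]
\end{proof}

The last step holds for every $N>2\psi$, which proves~\eqref{eq:general}. The
rest of this section contains remarks and consequences, and is not needed for
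the theorem.

\paragraph*{The explicit constant}
Lemma~12 of~\cite{PBR} takes $t=\sqrt{\frac\psi2\ln\frac2\delta}$ and
$N=\psi t$, with $\psi\ge20$ and $\delta\le0.1$. It bounds the error by $14t$
with probability $1-3\delta$. We obtain this for every $N\ge\psi t$ by taking
$\rho=3\delta$. Indeed, $\ln\frac2\delta>2.99$ and $t>5.4$, so
\[
 \mu\le\frac{2\psi}{t-2}
 =\frac{4}{\ln(2/\delta)}\cdot\frac{t}{t-2}\cdot t<2.2\,t .
\]
The minimum in $\Delta$ is at most $\sqrt{2\psi\ln(1/\rho)}\le2t$. Hence
$2\Delta+\mu\le(2e-1)\mu+4t<14t$.

\paragraph*{Small sparsity}
For very small $\psi$, Algorithm~\ref{alg:ip} can be undefined. With
$\psi=1$, $\rho=0.1$ and $N=2$, two distinct singletons fill both bins with
probability $1/2$, and line~3 takes the logarithm of zero. If one returns $0$
in such cases and clips the output to $[0,\psi]$, then
Theorem~\ref{thm:main} holds for all $\psi\ge1$. Clipping never increases the
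error, and for $\psi<20$ the error is at most $\psi\le\sqrt{20\psi}$.

\paragraph*{Dropping the logarithms}
Applying~\eqref{eq:raw} to $a$, $b$ and $u$ shows that $|a_s\cap b_s|$ is
within $2C$ of $\IP(a,b)$. So the plain inner product of the sketches also
meets the guarantee of Theorem~\ref{thm:main}.

\subsection{Hamming distance}
From now on we work on the event $C\le\Delta$ of Lemma~\ref{lem:coll}. On it,
$\big|n_v-|v|\big|\le\Delta$ for every $v\subseteq u$, so the bounds below
hold simultaneously with probability at least $1-\rho$.

We have $\Ham(a,b)=|a|+|b|-2\,\IP(a,b)=2|u|-|a|-|b|$.\footnote{The factor $2$
on the inner product is missing in~\cite[Section~III-B]{PBR}. We restore it
here and in the Jaccard estimator built from it.} Hence the estimate
$n_a+n_b-2n_{a,b}=2n_u-n_a-n_b$ has error at most $4\Delta$.

\subsection{Jaccard similarity}
Let $J=\JS(a,b)$ and suppose $|u|\ge2\Delta$, so that $n_u\ge|u|/2$. Since
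$\IP(a,b)=J|u|$, we have $|n_{a,b}-Jn_u|\le3\Delta+J\Delta\le4\Delta$.
Therefore
\[
 \Big|\frac{n_{a,b}}{n_u}-\JS(a,b)\Big|\le\frac{8\Delta}{|a\cup b|}.
\]

\subsection{Cosine similarity}
Suppose $\epsilon:=\Delta/\min\{|a|,|b|\}\le1/2$, and let
$r=\sqrt{|a|\,|b|}$. Then $\sqrt{n_an_b}=(1+\theta)r$ with
$|\theta|\le\epsilon$, and $n_{a,b}=(\Cos(a,b)+\eta)r$ with
$|\eta|\le3\epsilon$. Therefore
\[
 \Big|\frac{n_{a,b}}{\sqrt{n_an_b}}-\Cos(a,b)\Big|
 =\frac{|\eta-\theta\,\Cos(a,b)|}{1+\theta}\le8\epsilon .
\]

\section{Summary and open questions}
At the sketch length chosen in~\cite{PBR}, the accuracy of $\binsketch$
follows from two facts: the estimator barely changes the bin counts, and
collisions are few.

The authors of~\cite{PBR} asked whether their error bound could be tightened.
Bound~\eqref{eq:general} gives a partial answer. For $\rho=1/\psi$ and their
value of $N$, it is $O(\sqrt{\psi/\ln\psi})$ in place of
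$O(\sqrt{\psi\ln\psi})$. We do not claim that~\eqref{eq:general} is tight,
since it ignores the cancellation between the collisions and the logarithmic
correction. In particular, it says nothing useful when $N=O(\psi)$, and it
would be interesting to have an equally short analysis in that range.

\end{document}
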